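# Identifiability of linear dynamic networks with unstable modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network identifiability is verified by a rank test in which unmeasured noise sources count as excitation signals. The test was derived for networks whose modules are all stable. We ask whether this assumption can be removed, for internally stable networks with strictly proper modules and all nodes measured. The test remains exact for all topologies and all models if and only if the noise model, of full or reduced rank, consists of mutually uncorrelated and fully parametrized blocks. Outside this class, a stable network that passes the test can have the same second-order properties as a network with an unstable module. For a diagonal noise filter with correlated sources on all nodes, and a bound on the number of unstable poles per node, we determine the graphs on which this ambiguity persists for generic dynamics. Under the same bound, one spare column in the test at the nodes on loops restores identifiability for generic noise filters with any zero pattern.

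## 1 Introduction

A linear dynamic network describes measured node signals that are coupled through transfer functions, called modules, and driven by measured excitations and unmeasured disturbances. Before estimating the modules, one needs to know whether two networks in the model set can explain the same data. Weerts, Van den Hof and Dankers (2018) formalized this as network identifiability and reduced it to a rank test at each node. In that test a white noise source is worth as much as a measured excitation, also when the disturbances are correlated or of reduced rank.

Their definition of a model requires every module to be stable. A footnote explains that this is needed for the spectral factorization of the noise. But feedback is often present because some part of the network would be unstable without it, and whether this is so may be just what the user wants to learn.

Later work with correlated noise, such as the path conditions of Cheng et al. (2022), keeps the assumption. The conditions of Hendrickx et al. (2019) and van Waarde et al. (2020) use measured excitations only, so that no spectral factor is involved. Bottegal et al. (2018) obtain a unique network with a diagonal noise filter by requiring the driving noise to be the innovation process.

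For a single loop, identifiability from the joint spectrum beyond minimum-phase spectral factors was studied by Anderson and Gevers (1982). Hayden et al. (2017) treat networks of minimal order with an independent source at each node, and describe the non-minimum-phase solutions through a Riccati equation. In prediction error methods, unstable poles are handled by moving an all-pass factor into the noise model (Forssell and Ljung, 2000). Ramaswamy et al. (2021) apply this in networks with mutually uncorrelated disturbances. The proof of Theorem 1 below is a block version of the same idea.

In this paper we address the question: *when does the rank test still decide identifiability if the network is known to be stable, but its modules are not?* We are not aware of an earlier answer for structured correlated noise. For strictly proper modules we show the following.

- The test remains exact for all topologies and models if and only if the noise structure is *saturated*, meaning that it consists of uncorrelated, fully parametrized blocks (Theorems 1 and 2). No genericity and no bound on orders or unstable poles is needed.
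- For a square diagonal noise filter with correlated sources, every model passes the test. Given a bound on the unstable poles, stable networks with generic dynamics are identifiable for all noise covariances exactly when the graph has no two-cycle of a particular kind. They are identifiable for generic covariances exactly when it has no *hub* (Theorem 3).
- For any noise structure, under the same bound and for generic noise filters, it suffices that the test holds and that, at nodes on loops, it survives the deletion of any one noise source (Theorem 4).

Sections 2 and 3 give the setting and a first counterexample. Section 4 characterizes the noise structures for which the test is exact, and Section 5 treats the others. Examples, a discussion and conclusions follow. Proofs are collected in the Appendix.

## 2 Dynamic network setting

We consider $L$ node signals $w$, $K\ge 0$ excitation signals $r$, and a white noise process $e$ of dimension $p\le L$ with covariance $\Lambda>0$, related by
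$$w=Gw+Rr+v,\qquad v=He. \tag{1}$$
All transfer functions are real rational functions of the delay $x=q^{-1}$. A matrix is *stable* if it has no poles in $|x|\le1$, *bistable* if it and its inverse are stable, and *strictly proper* if it vanishes at $x=0$.

We write $X^*(x)=X(1/x)^T$, and $d^\sharp=x^{\deg d}d^*$ for a polynomial $d$. Row $i$ of $X$ is $X_{i\star}$, the unit vectors are $\varepsilon_i$, and $E_{ij}=\varepsilon_i\varepsilon_j^T$.

Let $d_i$ be the polynomial of least degree with $d_i(0)=1$ for which $d_iG_{i\star}$ is stable. Its roots are the *unstable poles of node $i$*. Put
$$D=\operatorname{diag}(d_1,\dots,d_L),\qquad A=D(I-G).$$
The network is *internally stable* if $A$ is bistable. This is the usual condition for stability of the interconnection of minimal realizations of the rows of $G$. The network transfer function and the noise spectrum are
$$T=[\,T_{wr}\ \ T_{we}\,]=A^{-1}D\,[\,R\ \ H\,],\qquad \Phi_{\bar v}=T_{we}\Lambda T_{we}^*. \tag{2}$$

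## 3 Network model set and identifiability

**Definition 1 (network model).** A network model is a quadruple $M=(G,R,H,\Lambda)$ such that

- $G$ is strictly proper with zero diagonal, and the network is internally stable;
- $DR$ is stable;
- $H$ is stable with a stable left inverse $H^\dagger$, and its upper $p\times p$ block $H_a$ satisfies $H_a(0)=I$;
- $\Lambda>0$.

**Definition 2 (model set).** A *noise structure* consists of sets $\mathcal B_i\subseteq\{1,\dots,p\}$ for $i=1,\dots,L$, with $s\in\mathcal B_s$ for $s\le p$, and a list of the pairs of sources that may be correlated. A *model set* $\mathcal M$ is given by a noise structure and by fixed values for some entries of $G$ and $R$. It consists of all network models that take these values, have $H_{is}=0$ for $s\notin\mathcal B_i$, and have $\Lambda_{st}=0$ for the unlisted pairs $s\ne t$. All other entries are called *free*. The subset $\mathcal M_\nu$ consists of the models with $\deg d_i\le\nu$ for all $i$.

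Model orders are not restricted in $\mathcal M_\nu$. The models in $\mathcal M_0$ will be called *stable models*.

**Definition 3 (identifiability).** Two models are *equivalent* if they have the same $T_{wr}$ and $\Phi_{\bar v}$. A model $M$ is *identifiable in* a set of models if no other model in that set is equivalent to $M$.

This is global network identifiability at $M$ in the sense of Weerts et al. (2018). Let $\mathcal N_i$ be the set of $j$ for which $G_{ij}$ is free. Let $\check T_i$ be the submatrix of $T$ with the rows $\mathcal N_i$ and the columns in which row $i$ of $[R\ H]$ is not free. We say that $M$ *passes the rank test* if every $\check T_i$ has full row rank. By their Theorem 2, a stable model is identifiable in $\mathcal M_0$ if and only if it passes the test. In $\mathcal M_1$ this already fails for two nodes.

**Example 1.** Let $L=p=2$ and $K=0$, with both modules free, $H$ diagonal and $\Lambda$ unrestricted. Every model passes the rank test. Consider the open-loop cascade
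$$G_{12}=0,\quad G_{21}=-\tfrac32x,\quad H=I,\quad \Lambda=\begin{bmatrix}2&1\\1&1\end{bmatrix},$$
and the closed loop with $G'_{21}=G_{21}$, $H'_{22}=1$ and
$$G'_{12}=\frac{\frac56x}{(1+\frac56x)(1-\frac32x)},\quad H'_{11}=\frac1{1+\frac56x},\quad \Lambda'=\begin{bmatrix}\frac{13}9&1\\1&1\end{bmatrix}.$$
The module $G'_{12}$ is unstable. The loop is internally stable, since $\det A'=(1-\frac23x)/(1+\frac56x)$. The signals of the cascade satisfy
$$w_1-G'_{12}w_2=H'_{11}e_1',\qquad e'_1=e_2+\frac{1-\frac23x}{1-\frac32x}\,(e_1-e_2).$$
The last filter has constant modulus $\frac23$ on the unit circle, and $e_1-e_2$ is uncorrelated with $e_2$. Hence $(e'_1,e_2)$ is white with covariance $\Lambda'$, and the two models are equivalent. Removing the link $G_{21}$ is harmless in the first network and destabilizes the second. □

## 4 Conditions under which the rank test remains exact

### 4.1 Spectral factors of equivalent models

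We use the spectral factorization theorem in the following form (Youla, 1961; Baggio and Ferrante, 2016).

**Lemma 1.** Let $X$ be stable and of full column rank as a rational matrix. Then $XX^*=OO^*$ for a stable $O$ of the same size that has full column rank at every $|x|<1$. This *outer factor* is unique up to right multiplication by a constant orthogonal matrix.

For a stable model, $T_{we}\Lambda^{1/2}$ is outer. The factor $D$ in (2) can destroy this property. The next lemma describes the resulting freedom.

**Lemma 2.** If $M$ and $M'$ are equivalent, then $T_{we}=T'_{we}N$ for an invertible rational matrix $N$ with the following properties.

(a) $N(0)=I$, $N\Lambda N^*=\Lambda'$, and
$$(G'-G)\,T=[\,R-R'\ \ \ H-H'N\,]. \tag{3}$$

(b) Let $\delta=\det D$. If $\pi$ is a polynomial for which $\pi N_{s\star}$ is stable, then $\pi\delta^\sharp N_{s\star}$ is polynomial of degree at most $\deg\pi+\deg\delta$. One can always take $\pi=\det D'$.

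(c) If $G'-G$ is stable, then $N=I$.

The proof is in Appendix A. For two models in the same model set, (3) shows that
$$(H'N)_{it}=0\ \text{ for all }t\notin\mathcal B_i\quad\Longrightarrow\quad (G'-G)_{i\mathcal N_i}\,\check T_i=0. \tag{4}$$
In particular, if $N=I$ and $M$ passes the rank test, then $M'=M$.

To construct equivalent models we filter the part of one disturbance that is uncorrelated with the others, as in Example 1.

**Lemma 3.** Let $\Omega$ be a rational spectral density that is positive definite on the unit circle. Put $c=(\Omega^{-1})_{i\star}/(\Omega^{-1})_{ii}$ and $P=I+(\beta-1)\varepsilon_ic$, with $\beta$ a scalar rational function. Then $\det P=\beta$ and
$$P\Omega P^*=\Omega+\frac{\beta\beta^*-1}{(\Omega^{-1})_{ii}}\,E_{ii}.$$

**Proof.** Expand, using $c\varepsilon_i=1$ and $c\Omega=\varepsilon_i^T/(\Omega^{-1})_{ii}$. □

### 4.2 The situation of saturated noise structures

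**Definition 4.** Two sources are *linked* if they may be correlated or belong to a common $\mathcal B_i$. The connected components of this relation are the *groups*. A noise structure is *saturated* if every nonempty $\mathcal B_i$ is a whole group.

Examples are independent disturbances on some or all nodes, and uncorrelated clusters of nodes with an unrestricted noise model of any rank in each cluster.

**Theorem 1.** Let $\mathcal M$ have a saturated noise structure. Then a model $M\in\mathcal M$ is identifiable in $\mathcal M$ if and only if it passes the rank test. Necessity holds for every noise structure.

**Theorem 2.** Let a noise structure be not saturated. After adding at most two noise-free nodes, it is the noise structure of a model set that contains two different equivalent models, both passing the rank test. This model set has $K=0$ and at most two free modules.

The proofs are in Appendices B and C. Together the theorems determine the noise structures for which stability of the modules can always be dropped.

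Any noise structure becomes saturated when each nonempty $\mathcal B_i$ is enlarged to its group. This only enlarges the model set, so we obtain a test that is always safe.

**Corollary 1.** A model $M\in\mathcal M$ is identifiable in $\mathcal M$ if each $\check T_i$ has full row rank after deleting the columns of all sources whose group meets $\mathcal B_i$.

**Remark 1.** The proof that $G$ and $R$ are unique in Theorem 1 uses only that $DH$ is stable, has full column rank and has the given zero pattern. That conclusion therefore also holds if $H$ is non-minimum phase, or if it shares the unstable poles of the nodes, as in ARMAX models.

## 5 Network identifiability in case of unsaturated noise

The examples behind Theorem 2 use specially chosen dynamics. We now ask on which topologies the ambiguity survives perturbation.

### 5.1 The situation of a diagonal noise filter

**Assumption 1.** We have $p=L$, $H$ is diagonal and $\Lambda$ is unrestricted. Every module is either free or fixed to zero. The matrix $R$ is fixed and stable, with one nonzero entry in each column. A node is *excited* if its row of $R$ is nonzero.

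Since $T_{we}(0)=I$, every model in such a set passes the rank test, whatever the graph. Put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$, and define a transitive relation by
$$j\preceq i\iff j=i,\ \text{ or }\ j\text{ is not excited and }\bar{\mathcal N}_j\subseteq\bar{\mathcal N}_i .$$

**Definition 5.** A pair $(i,j)$ of distinct nodes is *critical* if $j\preceq i$, $i\in\mathcal N_j$ and $i$ is not excited. If moreover $k\preceq i$ for all nodes $k$, then $i$ is a *hub*.

A critical pair is thus a two-cycle of unexcited nodes in which every other input of $j$ is also an input of $i$. A hub exists exactly when no node is excited and some node receives a link from all other nodes and sends a link to at least one.

Genericity can be made explicit. A pole of $G_{jk}$ in $1<|x|<\infty$ is *private* if, at that point, the other modules leaving node $k$ are finite and all $H_{ll}$ are finite and nonzero. A model is *$m$-rich* if every free module has at least $m$ distinct private poles. Stable models whose free modules have denominators of degree at least $m$ are $m$-rich for almost all coefficients.

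We call $\Lambda$ *generic* if $\Lambda_{S^cS}\Lambda_{SS}^{-1}$ has no zero entry for any nonempty proper set $S$ of nodes. This says that no partial correlation vanishes.

**Theorem 3.** Let $\mathcal M$ satisfy Assumption 1, and let $\nu\ge1$.

(a) If there is no critical pair, then every $(\nu+\deg\det D)$-rich model $M\in\mathcal M_\nu$ is identifiable in $\mathcal M_\nu$, whatever its covariance $\Lambda$.

(b) If there is no hub, then every stable $\nu$-rich model with generic $\Lambda$ is identifiable in $\mathcal M_\nu$.

(c) If $(i,j)$ is critical, there is a stable model $M^0$ with the following property. Every stable model sufficiently close to $M^0$ that satisfies
$$(\Lambda^{-1})_{ik}=0\quad\text{for all }k\not\preceq i \tag{5}$$
is equivalent to a model in $\mathcal M$ with exactly one unstable pole. The model $M^0$ satisfies (5), and (5) is void if $i$ is a hub.

Distances between transfer functions are measured in the supremum norm on the unit circle. The proof is in Appendix D. Every stable model can be made $\nu$-rich by an arbitrarily small perturbation of $G$, and generic covariances are dense. So the conditions in (a) and (b) are sharp.

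**Corollary 2.** Under Assumption 1 and for $\nu\ge1$, all stable $\nu$-rich models are identifiable in $\mathcal M_\nu$ if and only if there is no critical pair. All those with generic $\Lambda$ are identifiable in $\mathcal M_\nu$ if and only if there is no hub.

### 5.2 The situation of an arbitrary noise structure

For general model sets, including those with rank-reduced noise and known modules, we have a sufficient condition. Loops refer to the graph of the modules that are not fixed to zero.

**Theorem 4.** Let $M\in\mathcal M_\nu$ pass the rank test. Suppose that, for every node $i$ on a loop with $\mathcal B_i\neq\emptyset$, the matrix $\check T_i$ keeps full row rank when any one noise column is deleted. Then there is an integer $m$ with the following property. Add to each free entry of $H$ its own polynomial $a_1x+\dots+a_mx^m$. For almost all sufficiently small coefficients, the resulting model is identifiable in $\mathcal M_\nu$, for every admissible $\Lambda$.

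The proof is in Appendix E. Corollary 1 deletes a whole group of sources, while Theorem 4 deletes one source at a time. Where the rank test amounts to finding vertex-disjoint paths (Cheng et al., 2022), the extra hypothesis says that the paths can be chosen to avoid any one noise source.

## 6 Illustrative examples

In both examples Assumption 1 holds and $\nu\ge1$ is fixed. We consider identifiability of stable $\nu$-rich models in $\mathcal M_\nu$.

**Example 2 (closed loop and unknown topology).** Let $L\ge2$ and let all modules be free. Without excitation every node is a hub. The ambiguity of Example 1 then holds on an open set of stable models, although all of them are identifiable in $\mathcal M_0$. One excitation signal, at any node, removes all hubs and restores identifiability for generic $\Lambda$. To have it for every $\Lambda$, it is necessary and sufficient to excite at least $L-1$ nodes.

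**Example 3 (ring and chain).** Let $L\ge4$ unexcited nodes be linked to their neighbours in both directions. A ring has no critical pair, so identifiability holds for every $\Lambda$. A chain has the critical pairs $(2,1)$ and $(L-1,L)$, but no hub. Identifiability holds for generic $\Lambda$, and can fail when $e_1$ and $e_2$ are correlated with each other and with nothing else. Exciting the two end nodes removes the exception.

## 7 Discussion on the internal stability assumption

One might ask only that $(I-G)^{-1}$ be stable. Theorem 1 would then fail, even for independent white disturbances. Take three nodes with all modules free, and the model with $H=\Lambda=I$ whose nonzero modules are $G_{12}=G_{21}=G_{13}=2x$ and $G_{31}=-2x$. It has $\det(I-G)=1$. Let
$$I-G'=\begin{bmatrix}N_0&0\\0&1\end{bmatrix}(I-G),\qquad N_0=\frac1{1-4x^2}\begin{bmatrix}1-x^2&\frac32x\\ \frac32x&1-x^2\end{bmatrix}.$$
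Then $G'$ is strictly proper with zero diagonal, $N_0^{-1}$ is stable, and $N_0N_0^*=\frac14I$. So $(I-G')^{-1}$ is stable, and with $H'=I$ and $\Lambda'=\operatorname{diag}(\frac14,\frac14,1)$ the spectrum is unchanged.

Here nodes 1 and 2 both have the unstable poles $x=\pm\frac12$, and $\det A'$ vanishes at these points. A stable realization requires hidden states shared by the two nodes, as is allowed in Hayden et al. (2017). Definition 1 treats the nodes as separate subsystems and excludes this.

## 8 Conclusions

For internally stable networks with strictly proper modules, the rank test remains exact in general if and only if the noise structure is saturated. Otherwise, stability of the modules is real prior knowledge, which second-order data may be unable to confirm. Under Assumption 1 and a bound on the unstable poles, critical pairs and hubs determine when this matters for stable networks with generic dynamics.

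We do not know whether the bound $\nu$ can be removed from Theorems 3(a), 3(b) and 4. An exact graph condition for every unsaturated noise structure also remains open.

## Appendix

### A Proof of Lemma 2

The matrices $T_{we}$ and $T'_{we}$ have full column rank, so both have the column space of $\Phi_{\bar v}$ over $\mathbb R(x)$. This gives an invertible $N$. Cancelling $T'_{we}$ in the equality of the spectra gives $N\Lambda N^*=\Lambda'$. Subtracting $(I-G')T=[R'\ \ H'N]$ from $(I-G)T=[R\ \ H]$ gives (3).

Since $N=H'^\dagger D'^{-1}A'T_{we}$, the matrix $(\det D')N$ is stable. In particular $N(0)$ is finite, and the first $p$ rows of $H(0)=H'(0)N(0)$ give $N(0)=I$.

By symmetry $\delta N^{-1}$ is stable. It follows from
$$N=\Lambda'(N^{-1})^*\Lambda^{-1} \tag{6}$$
that $\delta^*N$ has no poles in $|x|\ge1$, infinity included. Thus $\pi\delta^\sharp N_{s\star}$ has no finite poles and grows at most like $|x|^{\deg\pi+\deg\delta}$. This proves (b).

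If $G'-G$ is stable, then $H'N$ is stable by (3), and hence so is $N$. By symmetry $N^{-1}$ is stable. By (6), $N$ has no poles at all, so $N=N(0)=I$. □

### B Proof of Theorem 1

**Sufficiency.** Let $M'\in\mathcal M$ be equivalent to $M$. For a group $g$, put $V_g=\{i:\mathcal B_i=g\}$. These sets are disjoint, and the remaining nodes are noise-free. Since $D$ is diagonal and $\Lambda$ is block diagonal along the groups, $DH\Lambda^{1/2}$ vanishes outside the blocks $V_g\times g$. Each block is stable and has full column rank.

Replace each block by its outer factor $O_g$, and call the resulting matrix $O$. A block and its outer factor have the same column space. Hence $DH=OJ$, with $J$ rational, invertible and block diagonal along the groups. Define $O'$ and $J'$ in the same way.

Because $A$ and $A'$ are bistable, $A^{-1}O$ and $A'^{-1}O'$ are both outer factors of $\Phi_{\bar v}$. Lemma 1 gives a constant orthogonal $Q$ with
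$$A^{-1}O=A'^{-1}O'Q .$$
At $x=0$ this reads $O(0)=O'(0)Q$. For groups $g\ne h$, the block $V_g\times h$ gives $O'_g(0)Q_{gh}=0$, and so $Q_{gh}=0$.

Therefore $N=J'^{-1}QJ$ is block diagonal, and row $i$ of $H'N$ vanishes outside $\mathcal B_i$. By (4) and the rank test, $G'=G$. Then $R'=R$ by (3). Lemma 2(c) gives $N=I$, so $H'=H$ and $\Lambda'=\Lambda$.

**Necessity.** Let the noise structure be arbitrary, and suppose that $\check T_i$ does not have full row rank. Choose a polynomial row $y\neq0$ with $y(0)=0$ and $y\check T_i=0$. Obtain $G'$ by adding $\epsilon y$ to the free modules in row $i$, and put $[R'\ H']=(I-G')T$ and $\Lambda'=\Lambda$.

The entries that are not free, the matrix $D$ and the value $H(0)$ are unchanged. The matrices $A$, $R$ and $H$ change by stable terms of size $O(\epsilon)$. For small $\epsilon\ne0$, $A'$ is therefore bistable and $H'$ has a stable left inverse. So $M'\in\mathcal M$ is a different model with $T'=T$ and $\Lambda'=\Lambda$. □

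### C Proof of Theorem 2

Modules that are not mentioned are fixed to zero. Entries of $H$ that are not mentioned are those of $[I_p\ 0]^T$. Identities between signals stand for identities between their transfer functions from $e$.

**Case 1: the structure restricted to the nodes $1,\dots,p$ is not saturated.** We claim that for some admissible $\Lambda$, some bistable admissible $H_a$ and some $i\le p$,
$$\Lambda^{-1}H_a^{-1}\varepsilon_i\ \text{ has a nonzero entry outside }\mathcal B_i. \tag{7}$$
Suppose not. For distinct $s,k,t\le p$, take $i=s$ and make the following choices.

- If $s\in\mathcal B_k$, then $H_a=I+xE_{ks}$ and $\Lambda=I$ give $k\in\mathcal B_s$.
- If $s\in\mathcal B_k$ and $k\in\mathcal B_t$, then $H_a=I+xE_{ks}+xE_{tk}$ and $\Lambda=I$ give $t\in\mathcal B_s$.
- If $\Lambda_{st}$ is free, then $H_a=I$ and $\Lambda=I+\frac12(E_{st}+E_{ts})$ give $t\in\mathcal B_s$.

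So $s\in\mathcal B_k$ is an equivalence relation, and its classes are the groups of the restricted structure. That structure is then saturated, a contradiction.

Take $H_a,\Lambda,i$ as in (7), and take $c$ as in Lemma 3 for $\Omega=H_a\Lambda H_a^*$. Choose a real finite Blaschke product $\phi$ for which $\phi c$ is stable and strictly proper, and put $\psi=x\phi$. Add a noise-free node $a$ with fixed modules $G_{aj}=\phi c_j$ for $j\le p$. Let $G_{ia}$ be the only free module, and consider its two values
$$g_\pm=\pm\frac{\frac32x}{1\pm2\psi}.$$
They give
$$\det(I-G)=1-g_\pm\phi=\frac{1\pm\psi/2}{1\pm2\psi}=:\frac1{\beta_\pm}.$$
Both $(1\pm2\psi)/d_i$ and $1\pm\psi/2$ are bistable, so both networks are internally stable.

The first $p$ node signals equal $(I+(\beta_\pm-1)\varepsilon_ic)H_ae$, and $\beta_\pm\beta_\pm^*=4$. By Lemma 3 their spectrum does not depend on the sign. Since $w_a$ is a fixed filter of these signals, the two models are equivalent.

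Finally, $w_a=\phi\beta_\pm cH_ae$, and $cH_a$ is a nonzero scalar multiple of $(\Lambda^{-1}H_a^{-1}\varepsilon_i)^*$. By (7) both models pass the rank test.

**Preparation for the remaining cases.** Now let the restricted structure be saturated. Then some node $k>p$ has a nonempty $\mathcal B_k$ that is not one of its groups. Either $\mathcal B_k$ contains only part of such a group, or it meets two of them. We take $\Lambda=I$ and construct one model for each $\sigma=\pm1$.

Suppose that the unstable poles of a module entering node $i$ are the roots of an even polynomial $d$ with $d(0)=1$. To *stabilize* node $i$, we add a noise-free node $a$ with the fixed, strictly proper modules $G_{ai}=x$ and $G_{ia}=(d-1)/(xd)$. Then $d_i=d$ and $1-G_{ia}G_{ai}=1/d$. The loop contributes the factor $1$ to $\det A$, and it multiplies the other inputs of node $i$ by $d$. These will be the only loops, so the models below are internally stable.

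**Case 2: $s\in\mathcal B_k$ and $t\notin\mathcal B_k$, with $s,t$ in one restricted group.** Put $b_\pm=(1\pm2x)/(1\pm x/2)$ and
$$\begin{bmatrix}v_s\\v_t\end{bmatrix}=\frac12\begin{bmatrix}b_++b_-&\sigma(b_+-b_-)\\ \sigma(b_+-b_-)&b_++b_-\end{bmatrix}\begin{bmatrix}e_s\\e_t\end{bmatrix},\qquad v_k=e_s.$$
In the closed unit disc the square block is singular only at $x=\pm\frac12$, with null vectors of the form $(1,\pm1)^T$. Row $k$ does not annihilate these, so $H$ has a stable left inverse. The spectrum of $(v_s,v_t)$ is $4I$, and
$$e_s=\frac{(1-x^2)v_s-\frac32\sigma x\,v_t}{1-4x^2}.$$
Let $G_{kt}$ be free, with value $\frac32\sigma x/(1-4x^2)$, and stabilize node $k$. Then $w_s=v_s$, $w_t=v_t$ and $w_k=(1-x^2)w_s$ for both signs, so the models are equivalent. They pass the rank test because $H_{tt}\ne0$ and $t\notin\mathcal B_k$.

**Case 3: $s,t\in\mathcal B_k$ lie in different restricted groups.** Put $h=(1+x/2)/(1-x/2)$ and
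$$v_s=h^{\sigma}e_s,\qquad v_t=h^{-\sigma}e_t,\qquad v_k=v_s+v_t,\qquad \rho=\frac{\Phi_s-\Phi_t}{2(\Phi_s+\Phi_t)},$$
where $\Phi_s,\Phi_t$ are the spectra of $v_s,v_t$. These are interchanged by $x\mapsto-x$, and both equal $-1$ at $x=0$. So $\rho$ is odd and strictly proper, and its unstable poles are the roots of an even polynomial $d$ with $d(0)=1$.

Let $G_{sk}$ and $G_{tk}$ be free, with values $-\rho$ and $\rho$, and stabilize nodes $s$ and $t$. With $u=\frac12(v_s-v_t)-\rho v_k$ we obtain
$$w_k=v_k,\qquad w_s=d\,(\tfrac12v_k+u),\qquad w_t=d\,(\tfrac12v_k-u).$$
The signals $v_k$ and $u$ are uncorrelated, with spectra $\Phi_s+\Phi_t$ and $\Phi_s\Phi_t/(\Phi_s+\Phi_t)$. Neither these spectra nor $d$ depend on $\sigma$, so the models are equivalent. They pass the rank test because $H_{kt}$ and $H_{ks}$ are nonzero, $t\notin\mathcal B_s$ and $s\notin\mathcal B_t$. □

### D Proof of Theorem 3

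Put $F=T_{we}^{-1}=H^{-1}(I-G)$. For equivalent models we have $F'=NF$.

**The zero pattern of $N$.** Let $M$ be $m$-rich with $m=\nu+\deg\delta$, and let $M'\in\mathcal M_\nu$ be equivalent to it. Fix $i$. Since $N=H'^{-1}D'^{-1}A'T_{we}$ and $H'$ is diagonal, $d'_iN_{i\star}$ is stable. By Lemma 2(b), the functions $P_j=d_i'\delta^\sharp N_{ij}$ are polynomials of degree at most $m$.

For $k\notin\bar{\mathcal N}_i$, the identity $F'_{ik}=0$ reads
$$P_kF_{kk}+\sum_{j:\,k\in\mathcal N_j}P_jF_{jk}=0.$$
Each $P_j$ in the sum must vanish at the private poles of $G_{jk}$. It also vanishes at $0$, because $j\ne i$ and $N(0)=I$. Hence $P_j=0$, and then also $P_k=0$. So $N_{ij}=0$ unless $\bar{\mathcal N}_j\subseteq\bar{\mathcal N}_i$.

If $j$ is excited, equality of $T_{wr}$ shows that column $j$ of $(I-G')(I-G)^{-1}=H'NH^{-1}$ is $\varepsilon_j$. Altogether,
$$N_{ij}=0\quad\text{unless }j\preceq i. \tag{8}$$
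The same observation, together with the diagonal of $F'=NF$, gives
$$N_{ii}=H_{ii}/H'_{ii}\quad\text{if $i$ is excited, or if }N_{ij}F_{ji}=0\text{ for all }j\ne i. \tag{9}$$

**Part (a).** Distinct nodes with $i\preceq j\preceq i$ form a critical pair. So $\preceq$ is a partial order, and by (8) we can number the nodes so that $N$ is lower triangular. Since there is no critical pair, (9) applies to every $i$. Thus each $N_{ii}$ is bistable.

The leading principal minors of $N\Lambda N^*=\Lambda'$ show that $|N_{ii}|$ is constant on the unit circle. By Lemma 1, $N_{ii}$ is constant, so $N_{ii}=1$.

Write $\Lambda=C\Sigma C^T$ and $\Lambda'=C'\Sigma'C'^T$, with $C,C'$ unit lower triangular and $\Sigma,\Sigma'$ diagonal. Uniqueness of this decomposition, at each point of the circle, gives $NC=C'$. So $N$ is constant, $N=I$ and $M'=M$.

**Part (b).** Now $D=I$, so $U=D'N=H'^{-1}A'A^{-1}H$ is bistable. We will show that $D'=I$.

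Let $S$ be a nonempty set of nodes that is closed downwards under $\preceq$. Then $N_{SS^c}=0$ by (8), and so
$$\Lambda'_{\star S}=N\Lambda_{\star S}N_{SS}^*,\qquad \Lambda'_{SS}=N_{SS}\Lambda_{SS}N_{SS}^*.$$
Put $\Pi=\Lambda_{\star S}\Lambda_{SS}^{-1}I_{S\star}$, and define $\Pi'$ likewise. These identities give $\Pi'N=N\Pi$, and evaluation at $0$ gives $\Pi'=\Pi$. Therefore $D'\Pi D'^{-1}=U\Pi U^{-1}$ is stable.

Take $S=\{j:j\preceq i\}$ and $k\notin S$. The $(k,i)$ entry of this stable matrix is $\Pi_{ki}d'_k/d'_i$, and $\Pi_{ki}\ne0$ because $\Lambda$ is generic. Hence
$$d'_i\ \text{ divides }\ d'_k\quad\text{whenever }k\not\preceq i. \tag{10}$$

Form an auxiliary graph with an arc from $i$ to $k$ whenever $k\not\preceq i$. Let $V$ be a strongly connected component that no arc leaves, and from now on let $S$ be its complement. By (10), the $d'_i$ with $i\in V$ equal one polynomial $d$. Also $j\preceq i$ for all $j\in S$ and $i\in V$.

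There are no $k\in V$ and $j\in S$ with $k\preceq j$. Otherwise $k\preceq i$ for all $i\in V$, so no arc from $V$ enters $k$, and $V=\{k\}$. Then every node is below $k$ and $(k,j)$ is critical, which makes $k$ a hub. It follows that $N_{SV}=0$ and, by (10), that every $d'_j$ divides $d$.

The matrix $U$ is block triangular, so $U_{VV}=dN_{VV}$ is bistable. From $N^*\Lambda'^{-1}N=\Lambda^{-1}$ we get
$$N_{VV}^*(\Lambda'^{-1})_{VV}N_{VV}=(\Lambda^{-1})_{VV}.$$
Thus $N_{VV}$ is bounded on the unit circle, and $d$ has no roots there. The matrix $(d/d^\sharp)N_{VV}$ is bistable and satisfies the same identity. It is therefore constant, as in the proof of Lemma 2(c). Since $N_{VV}(0)=I$, we conclude that $N_{VV}$ is a nonzero constant multiple of $(d^\sharp/d)I$.

Some $i\in V$ is excited or sends no link to $S$. Suppose not. Then no node is excited, since the nodes of $S$ lie below other nodes. Moreover, every node belongs to $\bar{\mathcal N}_j$ for some $j\in S$, and hence to $\bar{\mathcal N}_k$ for every $k\in V$. So every $k\in V$ is a hub, a contradiction.

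For this $i$, (9) shows that $N_{ii}$ is stable. Hence $d=1$ and $D'=I$. Lemma 2(c) and the rank test give $M'=M$.

**Part (c).** Let $M^0$ have $G_{ji}=-\frac32x$, all other modules zero, $H=I$ and $\Lambda=I+E_{ii}+E_{ij}+E_{ji}$. For a stable model near $M^0$ that satisfies (5), put
$$c=(\Lambda^{-1})_{i\star}/(\Lambda^{-1})_{ii},\qquad f=cF\varepsilon_i .$$
At $M^0$ we have $c=\varepsilon_i^T-\varepsilon_j^T$, so (5) holds, and $f=1-\frac32x$. By Rouché's theorem, $f$ has a simple real zero $\lambda$ near $\frac23$. Define
$$\beta=\frac{1-\lambda x}{1-x/\lambda},\qquad N=I+(\beta-1)\varepsilon_ic,\qquad F'=NF.$$
Since $\beta\beta^*=\lambda^2$, Lemma 3 shows that $\Lambda'=N\Lambda N^*$ is constant, and it is positive definite. Only row $i$ of $F$ changes, and by (5) it still vanishes outside $\bar{\mathcal N}_i$. Also $F'(0)=I$.

The entry $F'_{ii}=F_{ii}+(\beta-1)f$ is stable, because $f(\lambda)=0$. It depends continuously on the model and equals $1+\frac56x$ at $M^0$. So it is bistable near $M^0$.

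Put $H'=\operatorname{diag}(1/F'_{kk})$ and $G'=I-H'F'$. The only possible unstable pole is a simple one at $\lambda$ in row $i$, and it is present because $\det F'=\beta\det F$. Thus
$$\det A'=(1-\lambda x)\det H'\det F$$
is bistable, and $M'=(G',R,H',\Lambda')$ belongs to $\mathcal M_1$.

The spectra agree by construction. For an excited node $k$ we have $k\ne i$ and $c_k=0$, so $H'NH^{-1}\varepsilon_k=\varepsilon_k$. Hence $T_{wr}$ agrees as well. □

### E Proof of Theorem 4

Small perturbations of $H$ preserve the requirements of Definition 1 and the rank hypotheses. We write $M$ for the perturbed model, and let $M'\in\mathcal M_\nu$ be equivalent to it.

**A rank deficiency.** Fix a node $i$ on a loop with $\mathcal B=\mathcal B_i\ne\emptyset$. Let $Y$ be the part of $\check T_i$ that comes from $T_{wr}$, and let $W$ consist of the rows $\mathcal N_i$ of $(I-G)^{-1}$. For any rational $\tilde H$ with the zero pattern of the noise structure, put
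$$Z(\tilde H)=\begin{bmatrix}Y&W\tilde H\\0&N_{\mathcal B\star}\\0&\tilde H_{i\star}\end{bmatrix}.$$
Row $i$ of (3) shows that the rows of $Z(H)$ are dependent over $\mathbb R(x)$.

Clear the denominators of $Y$, $W$ and $N$ row by row, using Lemma 2(b) for $N$. Each free entry of $\tilde H$ occurs in just one column of $Z$. So every minor of $Z$ is affine in each of these entries. Its coefficients are polynomials in $x$ whose degrees are bounded by a number $\kappa$ that depends only on $G$, $R$, $\nu$ and the dimensions.

**Genericity.** Number the free entries of $H$ as $H_0,\dots,H_{n-1}$, and take $m=(\kappa+1)2^{n-1}$. For almost all perturbations, the functions
$$x^l\prod_{u\in\mathcal I}H_u,\qquad 0\le l\le\kappa,\quad \mathcal I\subseteq\{0,\dots,n-1\},$$
are linearly independent over $\mathbb R$. Indeed, their Gram determinant on the unit circle is a polynomial in the perturbation coefficients. To see that it is nonzero, add $\tau x^{(\kappa+1)2^u}$ to entry $u$, divide each function by $\tau^{|\mathcal I|}$, and let $\tau\to\infty$. The limits are distinct powers of $x$.

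For such a perturbation, any minor that vanishes at $\tilde H=H$ vanishes identically. So the rows of $Z(\tilde H)$ are dependent for every $\tilde H$. The exceptional perturbations do not depend on $M'$ or $\Lambda$.

**Nodes on loops.** Fix $s\in\mathcal B$. Let $\tilde H$ agree with $H$ in the columns outside $\mathcal B$. In the columns $\mathcal B$, let it equal $N_{s\mathcal B}$ in row $i$ and zero elsewhere. Subtract multiples of the last row of $Z(\tilde H)$ from its first block, and move the columns $\mathcal B$ to the end. This gives
$$\begin{bmatrix}\check T_i&0\\X&N_{\mathcal B\mathcal B}\\0&N_{s\mathcal B}\end{bmatrix},\qquad X=[\,0\ \ N_{\mathcal B\mathcal B^c}\,].$$
The first two block rows are independent, since $\check T_i$ has full row rank and $N_{\mathcal B\mathcal B}(0)=I$. The last row is therefore a combination of them. This forces $X_{s\star}$ to lie in the row space of $\check T_i$.

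Repeat the argument with a column $t\notin\mathcal B$ of $\tilde H$ doubled. It shows that $X_{s\star}$ with its entry $t$ halved also lies in the row space of $\check T_i$. If $N_{st}\ne0$, that row space contains a nonzero row supported on column $t$. Deleting column $t$ would then lower the rank, contrary to the hypothesis.

So $N_{\mathcal B\mathcal B^c}=0$, and (4) gives $G'_{i\star}=G_{i\star}$. If $\mathcal B_i=\emptyset$, then (4) gives this directly.

**The other nodes.** If $i$ lies on no loop, then $d_i$ is a diagonal block of a block triangular form of $A$. Since $A$ is bistable, $d_i=1$, and likewise $d'_i=1$. Hence $G'-G$ is stable. Lemma 2(c) and the rank test give $M'=M$. □

## References

Anderson, B.D.O. and Gevers, M.R. (1982). Identifiability of linear stochastic systems operating under linear feedback. *Automatica*, 18(2), 195–213.

Baggio, G. and Ferrante, A. (2016). On the factorization of rational discrete-time spectral densities. *IEEE Trans. Automatic Control*, 61(4).

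Bottegal, G., Chiuso, A. and Van den Hof, P.M.J. (2018). On dynamic network modeling of stationary multivariate processes. *IFAC-PapersOnLine*, 51(15).

Cheng, X., Shi, S. and Van den Hof, P.M.J. (2022). Allocation of excitation signals for generic identifiability of linear dynamic networks. *IEEE Trans. Automatic Control*, 67(2). arXiv:1910.04525.

Forssell, U. and Ljung, L. (2000). Identification of unstable systems using output error and Box–Jenkins model structures. *IEEE Trans. Automatic Control*, 45(1).

Hayden, D., Yuan, Y. and Gonçalves, J. (2017). Network identifiability from intrinsic noise. *IEEE Trans. Automatic Control*, 62(8). arXiv:1310.0375.

Hendrickx, J.M., Gevers, M. and Bazanella, A.S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automatic Control*, 64(6). arXiv:1803.05885.

Ramaswamy, K.R., Bottegal, G. and Van den Hof, P.M.J. (2021). Learning linear modules in a dynamic network using regularized kernel-based methods. *Automatica*, 129. arXiv:2005.06266.

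van Waarde, H.J., Tesi, P. and Camlibel, M.K. (2020). Necessary and sufficient topological conditions for identifiability of dynamical networks. *IEEE Trans. Automatic Control*, 65(11). arXiv:1807.09141.

Weerts, H.H.M., Van den Hof, P.M.J. and Dankers, A.G. (2018). Identifiability of linear dynamic networks. *Automatica*, 89, 247–258. arXiv:1609.00864.

Youla, D.C. (1961). On the factorization of rational matrices. *IRE Trans. Information Theory*, 7(3), 172–189.
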